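# The Price of Counts and Sums for Learning Automata in Fuzzy Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning automaton in a fuzzy environment receives one of $Q+1$ equally spaced feedback levels and must find which of $R$ actions has the highest mean. The BIFLA scheme of Di, Li and Li reduces the feedback of each action to two Beta parameters, or equivalently to a count and a sum. We study what this reduction costs the best scheme that uses it.

Fix $Q$ and $R$, require error probability at most $\delta$ in every environment, and let $\delta\to0$. Let $T^*\ln(1/\delta)$ be the information-theoretic lower bound on the expected number of interactions. Up to logarithmic factors, the worst-case excess over $T^*$ is of order $T^*$ when $R=2$ and $Q\ge3$, and of order $\sqrt{T^*}$ when $R\ge3$ and $Q\ge2$. In particular, for $Q\ge2$ no scheme based on counts and sums is asymptotically optimal in all environments, whatever the number of actions. For $Q\ge3$, the two-action selection rule of BIFLA can require order $(T^*)^2$, whereas our scheme needs $O(T^*)$ with the same state.

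**Keywords:** Learning automaton, Best-arm identification, Lower bound, Limited memory

## 1. Introduction

A learning automaton (LA) repeatedly selects an action, observes random feedback, and eventually names the action it considers best [1]. With binary feedback, the count and the reward sum of each action are sufficient statistics. With more feedback levels they are not.

Di, Li and Li [2] call such environments fuzzy and propose the BIFLA scheme for them. BIFLA transforms each feedback histogram into a pair of Beta parameters and makes all decisions from these pairs. Their Theorem 1 shows that the transformation preserves the optimal action. We ask how much of the *convergence rate* it can preserve when the selection and stopping rules are designed freely.

The benchmark is the characteristic time $T^*$ of best-arm identification [3, 4]. Algorithms aiming at this benchmark in nonparametric models retain the empirical distributions [5, 6]. Familiar algorithms that retain counts and sums have guarantees that depend only on the means [4, 7]. Luong et al. [8] study a different restriction, in which each reward is reduced to one bit and the learner's memory is unrestricted.

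Our constructions use the counts themselves as memory. Storing information through one's own actions is an old idea [9], and Lyu and Huang [10] use batch boundaries for this purpose in regret minimization. In identification, every such action adds to the cost. The contributions are as follows.

1. For $R=2$ and $Q\ge3$, every count-and-sum scheme has excess at least $cT^*/\ln T^*$ in certain environments (Theorem 1).
2. For every $R\ge2$ and $Q\ge2$, every such scheme has excess at least $c\sqrt{T^*}/\ln^4T^*$ in certain environments (Theorem 2).
3. We construct a scheme whose excess, in all environments, is at most $CT^*$ for $R=2$ and at most $C\sqrt{T^*}\ln^{2Q+2}(2T^*)$ for $R\ge3$ (Theorem 3).
4. For $Q\ge3$, adding a third action that always returns zero can strictly reduce the best achievable cost (Corollary 1).

All results concern the limit $\delta\to0$ with $Q$ and $R$ fixed. Section 2 sets up the model and examines existing selection rules. Section 3 proves the lower bounds, Section 4 constructs the scheme, and Section 5 lists what remains open.

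## 2. Preliminaries

### 2.1. Formulation of the Problem

We identify the feedback $q/Q$ with its *level* $q\in\{0,\dots,Q\}$. An environment $\mathbf D$ has rows $\mathbf d_r$, which are distributions on the levels with means $\mu_r$ and variances $\sigma_r^2$. Each pull of action $r$ returns an independent sample from $\mathbf d_r$. Let $n_r$ be the number of pulls of $r$ and $s_r$ the sum of the levels received.

A *count-and-sum automaton* either pulls an action or stops and names one, with probabilities that depend only on the state $(n_r,s_r)_{r\le R}$. BIFLA is of this kind, since its transformed feedback vector is $(Q+1+n_r-s_r/Q,\ Q+1+s_r/Q)$.

A *scheme* consists of one such automaton for each $\delta\in(0,1/2)$. In every environment with a unique optimal action, it must stop almost surely and err with probability at most $\delta$. This is a uniform version of the $\epsilon$-optimality of [2], where the tuning may depend on the environment. With $\tau$ the number of pulls and $L=\ln(1/\delta)$, its costs are

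$$
\underline{\mathcal C}(\mathbf D)=\liminf_{\delta\to0}\frac{\mathrm E\tau}{L},\qquad 
\overline{\mathcal C}(\mathbf D)=\limsup_{\delta\to0}\frac{\mathrm E\tau}{L}.
$$

Let $m$ be the unique optimal action of $\mathbf D$. An *alternative* is an environment $\mathbf D'$ with $\mu'_j\ge\mu'_m$ for some $j\ne m$. Define

$$
T^*(\mathbf D)=\min\Big\{\sum_rN_r:\ N_r\ge0,\ \sum_rN_r\,\mathrm{KL}(\mathbf d_r\|\mathbf d'_r)\ge1\text{ for all alternatives}\Big\}.\tag{1}
$$

Mixing $\mathbf d'_r$ with another distribution, with weight $\epsilon$, raises its divergence by at most $-\ln(1-\epsilon)$. So it suffices in (1) to use alternatives with positive entries and a unique optimal action. The change-of-measure inequality [3, Lemma 1] states that, when $\mathrm E\tau<\infty$, the final counts satisfy

$$
\sum_r\mathrm E[n_r]\,\mathrm{KL}(\mathbf d_r\|\mathbf d'_r)\ge L_\delta:=(1-2\delta)\ln\frac{1-\delta}{\delta}\tag{2}
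$$

for every alternative. Since $L_\delta\sim L$, we have $\underline{\mathcal C}\ge T^*$. The *excess* is the cost minus $T^*$. Positive constants $c,C$ depend only on $Q$ and $R$ unless stated otherwise.

**Lemma 1.** *Let $j\ne m$ and $\Delta=\mu_m-\mu_j$.*

*(a) $T^*\ge Q/\Delta\ge1$, and $T^*\ge2(\sigma_r^2-Q\Delta)/\Delta^2$ for $r\in\{m,j\}$.*

*(b) Let $R=2$. Suppose $f_m(q)=1+a(q-x)$ and $f_j(q)=1-b(q-x)$ are nonnegative on all levels, with $a,b>0$. If $\mathrm E_{\mathbf d_r}\ln f_r\ge\kappa>0$ for both actions, then $T^*\le1/\kappa$.*

*(c) If $\mu_m\ge1$, adding actions that always return $0$ raises $T^*$ by at most $C$.*

*(d) $T^*$ is upper semicontinuous at $\mathbf D$.*

*Proof.* (a) An alternative whose divergences are all at most $\kappa$ gives $T^*\ge1/\kappa$. For the first bound, mix row $m$ with level $0$ and row $j$ with level $Q$, with weight $\Delta/(Q+\Delta)$. For the second, assume $\sigma_r^2>Q\Delta$ and multiply $d_{r,q}$ by $1\pm\Delta(q-\mu_r)/\sigma_r^2$. Then use $-\ln(1+z)\le-z+z^2/(2-2|z|)$.

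(b) Jensen's inequality gives $\mathrm{KL}(\mathbf d\|\mathbf d')\ge\mathrm E_{\mathbf d}\ln f-(\mathrm E_{\mathbf d'}f-1)$. Hence $(N_m,N_j)=(b,a)/(\kappa(a+b))$ is feasible in (1).

(c) If a new action matches or beats $m$, one of their two means has moved by at least $1/2$. By Pinsker's inequality that row has divergence at least $1/(2Q^2)$. Add $2Q^2$ to every $N_r$.

(d) Slightly increase each optimal $N_r$. The alternatives form a compact set and KL is jointly lower semicontinuous, so the new vector is feasible near $\mathbf D$. □

### 2.2. Existing Selection Rules in Fuzzy Environments

Let $\tilde{\mathbf D}$ be the environment supported on $\{0,Q\}$ with the same means as $\mathbf D$. By (2), a guarantee that depends only on the means cannot be below $T^*(\tilde{\mathbf D})$.

Call a scheme *count-driven* if, given that it does not stop, its selection probabilities depend only on the counts. The two-action rule of BIFLA, which selects the less used action, is count-driven. No stopping rule based on the state takes such a scheme past the binary bound.

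**Proposition 1.** *If $0<\mu_r<Q$ for all $r$, every count-driven scheme has $\underline{\mathcal C}(\mathbf D)\ge T^*(\tilde{\mathbf D})$.*

*Proof.* Constants in this proof may depend on the environments. Take $A>\underline{\mathcal C}(\mathbf D)$. Along a sequence $\delta\to0$, with probability bounded away from zero, the final state has $\tau\le AL$ and $|s_r-\mu_rn_r|\le L^{2/3}$ for all $r$. There are polynomially many such states, so one of them, $(\mathbf n,\mathbf s)$, is final with probability at least $L^{-C}$. Pass to a subsequence with $\mathbf n/L\to\mathbf N$.

Let $\mathbf D^\circ$ have positive entries and the same means as $\mathbf D$. Under $\mathbf D^\circ$, the first $n_r$ rewards of each action sum to $s_r$ with probability at least $e^{-CL^{0.7}}$. To see this, let all but the last $\min(n_r,\lceil L^{0.7}\rceil)$ rewards have a typical sum, and prescribe the rest. We may also require every prefix histogram to be within $L^{0.9}$ of its expectation, since this fails with probability at most $e^{-cL^{0.8}}$.

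If stopping is ignored, the count path is independent of the rewards. So under $\mathbf D^\circ$, with probability $e^{-o(L)}$, the automaton stops at counts at most $\mathbf n$ with typical histograms. After discarding probability $\delta$, it also names $m$.

Change measure to an alternative $\mathbf D'$ with positive entries and a unique optimal action. This gives
$$\delta\ge\exp\Big(-L\sum_rN_r\mathrm{KL}(\mathbf d^\circ_r\|\mathbf d'_r)-o(L)\Big).$$
Thus the sum is at least $1$. Letting $\mathbf D^\circ\to\tilde{\mathbf D}$ yields $A\ge\sum_rN_r\ge T^*(\tilde{\mathbf D})$. □

## 3. Lower Bounds for Count-and-Sum Schemes in Fuzzy Environments

### 3.1. Information Retained in a Block

Let action 1 be optimal in $\mathbf D$, assume $\mathrm E\tau<\infty$, and fix an integer $k$. No state is visited twice, so the decision at every state can be sampled in advance. Let $\omega$ consist of these decisions and the reward sequences of actions $2,\dots,R$.

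A *block* begins when the automaton is about to make pull number $bk+1$ of action 1. It ends when the automaton is about to make pull number $(b+1)k+1$. Given $\omega$ and its initial state, a block is a function of $k$ fresh rewards. Call it *safe* if it is completed for every sequence of rewards in the support of $\mathbf d_1$.

For a safe block put $Y=(S,Z)$, where $S$ is the sum of its $k$ rewards and $Z$ lists the numbers of pulls of the other actions. Let $I$ be the divergence between the laws of $Y$ under $\mathbf d_1$ and $\mathbf d'_1$, given $\omega$ and the initial state.

**Lemma 2.** *Suppose $\mu'_1=\mu'_2=\max_r\mu'_r<Q$, the rows $\mathbf d_1$ and $\mathbf d'_1$ have the same support, and $\mathrm{KL}(\mathbf d_r\|\mathbf d'_r)\le\kappa$ for $r\ge2$. Then the expected number of safe blocks is $\mathrm En_1/k+O(1)$, and*

$$
L_\delta\le\mathrm E\sum_{\text{safe blocks}}I+\kappa\,\mathrm E[\tau-n_1]+O(1).\tag{3}
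$$

*The $O(1)$ terms are bounded independently of $\delta$.*

*Proof.* An unsafe block is the last one with probability at least $d_{\min}^k$, where $d_{\min}$ is the least positive entry of $\mathbf d_1$. So the expected number of unsafe blocks is at most $d_{\min}^{-k}$. For these blocks let $Y$ consist of all $k$ rewards. Then $\omega$ and the successive $Y$'s determine the final state and the output.

Mix $\mathbf d'_2$ with a small mass at level $Q$, making action 2 uniquely optimal. Let $\Lambda_1$ be the product of the conditional likelihood ratios of the $Y$'s, for $\mathbf d_1'$ against $\mathbf d_1$. Let $\Lambda_2$ be the corresponding ratio for the observed rewards of the other actions.

Change the first row conditionally on $\omega$, and then change the other rows. This gives $\mathrm E[\Lambda_1\Lambda_21_F]\le\Pr_{\mathbf D'}(F)$ for $F=\{\text{output is }1\}$ and for its complement. Jensen's inequality on these two events gives $\mathrm E[-\ln\Lambda_1\Lambda_2]\ge L_\delta$. Evaluate the left side by optional stopping, and let the added mass tend to zero. □

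### 3.2. Two-Action Fuzzy Environments

Let $Q\ge3$ and let $p>0$ be small. Unlisted entries below are zero. Define

$$
\mathbf d'_1=(3p,\,1-5p,\,p,\,p),\qquad \mathbf d'_2=(p',\,1-2p',\,p'),
$$
$$
d_{1,q}=d'_{1,q}\,\frac{q+1}{2},\qquad d_{2,q}=d'_{2,q}\Big(1-\frac{q-1}{Q}\Big).
$$

Then $\kappa:=\mathrm{KL}(\mathbf d_1\|\mathbf d_1')=(\tfrac32\ln\tfrac32+\tfrac12\ln2)\,p$. Choose $p'=\Theta(p)$ so that the second divergence also equals $\kappa$, and call the resulting environment $\mathbf D_p$. Both primed rows have mean $1$, so Lemma 1(b) and this alternative give $T^*(\mathbf D_p)=1/\kappa$.

The gap $\mu_1-\mu_2$ is $\Theta(p)$. By Lemma 1(a) and Proposition 1, **every count-driven scheme costs at least $cT^*(\mathbf D_p)^2$ in $\mathbf D_p$.**

For general schemes the obstruction is that two count paths in the plane, driven by the same sums, cannot cross. The automaton therefore acts like a monotone branching program [11]. We show that such a program cannot retain the likelihood ratio. Below, $H$ denotes entropy.

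**Lemma 3.** *Let $X_1,\dots,X_k$ be independent with law $\mathbf d_1$ and partial sums $S_t$, where $kp\ge1$. Let $z_0$ be fixed and $z_t=\psi_t(S_t,z_{t-1})$, with each $\psi_t$ nondecreasing in its second argument. For $Y=(S_k,z_k)$ and an absolute constant $c_0>0$,*

$$
k\kappa-I\ge c_0\Big(1-\frac{16H(Y)}{kp}\Big).
$$

*Proof.* Let $G=\sum_t\ln((X_t+1)/2)$ be the full log-likelihood ratio, and let $\ell(Y)$ be that of $Y$. The difference $U=G-\ell(Y)$ has $\mathrm Ee^{-U}=1$, so
$$k\kappa-I=\mathrm E[e^{-U}-1+U].$$
Call a sequence *bad* if $|U|>1/40$, and let $\beta$ be the probability of this. Then $k\kappa-I\ge\beta/3300$.

Fix $t$ and a suffix $w=(X_{t+1},\dots,X_k)$. Call a prefix $u$ of length $t-1$ *good* if none of the four sequences $(u,q,w)$ is bad. For $q\in\{1,2,3\}$, a *$q$-partner* of $u$ is a good prefix $u'$ with
$$Y(u',q-1,w)=Y(u,q,w).$$
The sum of any partner exceeds the sum of $u$ by one.

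We claim that a good prefix cannot have partners for all three values of $q$. Suppose it does, and compare prefixes by their values of $z_{t-1}$. Two of the partners lie weakly on the same side of $u$. So for some $q\ne q'$, a $q$-partner $u'$ lies between $u$ and a $q'$-partner $u''$.

The sequences $(u,q',w)$, $(u',q'-1,w)$ and $(u'',q'-1,w)$ have the same partial sums from time $t$ onward. The first and third give the same $Y$, so by monotonicity the second does too. Thus $u'$ is a partner for both $q$ and $q'$. Since $u$ and $u'$ are good,

$$
\Big|G(u)-G(u')+\ln\frac{i+1}{i}\Big|\le\frac1{20}\qquad(i=q,q').
$$

The numbers $\ln2$, $\ln\frac32$, $\ln\frac43$ differ by at least $\ln\frac98>\frac1{10}$. This contradiction proves the claim.

Now draw $(u,w)$ at random, and let $\beta_t$ be the probability that $u$ is not good. Let $P_{t,q}$ be the law of $(Y,w)$ given $X_t=q$. The values $(Y(u',q-1,w),w)$ with $u'$ good have $P_{t,q-1}$-probability at least $1-\beta_t$. Hence $u$ lacks a $q$-partner with probability at most $\beta_t+\mathrm{TV}(P_{t,q},P_{t,q-1})$. The claim gives

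$$
1\le4\beta_t+\sum_{q=1}^3\mathrm{TV}(P_{t,q},P_{t,q-1}).\tag{4}
$$

Let $\iota_t$ be the mutual information between $X_t$ and $(Y,w)$, and let $P_t$ be the unconditional law of $(Y,w)$. Each of the four levels has probability at least $p$, so Pinsker's inequality gives $\iota_t\ge2p\sum_q\mathrm{TV}(P_{t,q},P_t)^2$. The sum in (4) is therefore at most $\sqrt{8\iota_t/p}$. By independence and the chain rule, $\sum_t\iota_t=H(Y)$.

Let $M_q$ count the occurrences of level $q$. Since $\mathrm EM_q^2\le2(kd_{1,q})^2$,

$$
\frac1k\sum_t\beta_t\le\sum_{q=0}^3\frac{\mathrm E[M_q1_{\rm bad}]}{kd_{1,q}}\le4\sqrt{2\beta}.
$$

Averaging (4) over $t$ gives $1\le16\sqrt{2\beta}+\sqrt{8H(Y)/(kp)}$. Squaring gives $1\le1024\beta+16H(Y)/(kp)$. □

**Theorem 1.** *Let $R=2$ and $Q\ge3$. For all sufficiently small $p$, every scheme satisfies*

$$
\underline{\mathcal C}(\mathbf D_p)\ge T^*+\frac{c\,T^*}{\ln T^*},\qquad T^*=T^*(\mathbf D_p)=\Theta(1/p).
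$$

*Proof.* Take $k=\lceil200\ln(1/p)/p\rceil$. In a safe block, let $z_t$ be the count of action 2 when the automaton is next ready to pull action 1 after its $t$-th pull. Given $\omega$ and $S_t$, this is the least $z\ge z_{t-1}$ at which the decision is not to pull action 2, with $\min\emptyset=\infty$. It is nondecreasing in $z_{t-1}$, so Lemma 3 applies.

A nonnegative integer variable satisfies $H(Z)\le1+\ln(1+\mathrm EZ)$. Hence $H(Y)\le3\ln k+\mathrm EZ/k$, and for small $p$,
$$I\le k\kappa-c_0\Big(\frac12-\frac{16\,\mathrm EZ}{k^2p}\Big).$$
Substituting in (3),

$$
L_\delta\le\kappa\,\mathrm E\tau-\frac{c_0}{k}\Big(\frac{\mathrm En_1}{2}-\frac{16\,\mathrm En_2}{kp}\Big)+O(1).
$$

Mixing $\mathbf d_1$ with mass $O(p)$ at level $0$ produces an alternative, so (2) gives $\mathrm En_1\ge c_1L/\kappa$ for small $\delta$. We need only consider $\delta$ with $\mathrm E\tau\le2L/\kappa$. For small $p$ the bracket is then at least $c_1L/(4\kappa)$. Since $k\kappa=\Theta(\ln T^*)$, the theorem follows. □

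### 3.3. Multi-Action Fuzzy Environments

With three actions, count paths can cross. A different obstruction remains: an automaton retains little about the variance of one action unless it often pulls the others.

Let $R,Q\ge2$ and let $\Delta>0$ be small. In $\mathbf D^\Delta$, action 1 has law $\nu=\mathrm{Binomial}(2,\theta)$ with mean $\mu=2\theta=1+\Delta$. Action 2 always returns level $1$, and any further actions always return $0$.

Write a reward of action 1 as a sum $X=B+B'$ of independent bits. Put $f(X)=(B-\theta)(B'-\theta)$, which is a function of $X$. Then $|f|\le1$, $\mathrm Ef=\mathrm E[Xf]=0$, and $\mathrm E[X^2f]=2\theta^2(1-\theta)^2$. So $\nu_\epsilon=(1+\epsilon f)\nu$ has mean $\mu$, and its variance increases linearly in $\epsilon$.

The next proof uses a dyadic decomposition similar to multiscale arguments for particle systems [12].

**Lemma 4.** *Let $k\ge2$ be a power of two and $0\le\epsilon\le1/(2k)$. In a safe block, the divergence between the laws of $Y$ under $\nu$ and $\nu_\epsilon$ is at most $C\epsilon^2(1+\mathrm E|Z|)\ln^4k$. Here $|Z|$ is the total number of pulls of other actions.*

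*Proof.* All expectations are under $\nu$. Let $F=\sum_{i\le k}f(X_i)$ and write $\prod_i(1+\epsilon f(X_i))=1+\epsilon F+F'$. By orthogonality, $\mathrm EF'^2\le k^2\epsilon^4\le\epsilon^2$. The likelihood ratio of $Y$ is the conditional expectation of this product, and it lies in $[1/2,2]$. The divergence is thus at most $C\epsilon^2(1+\|\mathrm E[F|Y]\|_2^2)$.

For a dyadic interval $J\subseteq\{1,\dots,k\}$ with reward sum $S_J$, let $U_J=\mathrm E[\sum_{i\in J}f(X_i)\mid S_J]$. Exchangeability of the $2|J|$ bits gives

$$
U_J=\frac{(S_J-\mu|J|)^2-\sum_{\text{bits}}(B-\theta)^2}{2(2|J|-1)}.
$$

By Hoeffding's inequality, $\Pr(|U_J|>1+x)\le2e^{-x}$. If $J$ has halves $J'$ and $J''$, put $V_J=U_{J'}+U_{J''}-U_J$. Then
$$\mathrm E[V_J|S_J]=0,\qquad F=U_{\{1,\dots,k\}}+\sum_JV_J.$$

Fix one dyadic scale. Let $Y_J=(S_J,Z_J)$ be the state increment over the sub-block $J$, and let $\mathcal G$ be generated by all $Y_J$ at this scale. Then $Y$ is $\mathcal G$-measurable.

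The automaton has no memory besides its state. So $Y_J$ is a function of the earlier increments and the rewards in $J$, and later increments tell nothing more about those rewards. Consequently the variables $\mathrm E[V_J|\mathcal G]$ are martingale differences.

Condition on the earlier increments and split $V_J=V'+V''$, with $|V'|\le C\ln k$ and $\|V''\|_2\le1/k$. Given $S_J$, the variable $\mathrm E[V'|Y_J]$ is constant on $\{Z_J=0\}$. Its conditional variance is therefore at most $C\ln^2k\cdot\Pr(Z_J\ne0\mid S_J)$. Using $\mathrm E[V_J|S_J]=0$, we obtain

$$
\|\mathrm E[V_J|\mathcal G]\|_2^2\le C\ln^2k\cdot\Pr(Z_J\ne0)+2/k^2.
$$

By orthogonality, one scale contributes at most $C\ln k\,\sqrt{1+\mathrm E|Z|}$ to $\|\mathrm E[F|Y]\|_2$. Sum over the $\log_2k$ scales and add $\|U_{\{1,\dots,k\}}\|_2\le C$. □

**Theorem 2.** *Let $R\ge2$ and $Q\ge2$. For all sufficiently small $\Delta$, every scheme satisfies*

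$$
\underline{\mathcal C}(\mathbf D^\Delta)\ge T^*+\frac{c\sqrt{T^*}}{\ln^4T^*},\qquad T^*=T^*(\mathbf D^\Delta)=\Theta(\Delta^{-2}).
$$

*Proof.* Let $\lambda_{\epsilon,g}$ be the exponential tilt of $\nu_\epsilon$ with mean $\mu-g$, and put $K(\epsilon,g)=\mathrm{KL}(\nu_\epsilon\|\lambda_{\epsilon,g})$. The function $K/g^2$ is analytic in $(\Delta,\epsilon,g)$ near the origin and equals $1/(2\operatorname{Var}\nu_\epsilon)$ at $g=0$. Hence, for small $\epsilon\ge0$,

$$
K(\epsilon,g)\le K(0,g)-c\epsilon g^2.\tag{5}
$$

By continuity, choose $g\in(0,\Delta)$ so that $x=\mu-g$ satisfies
$$\kappa:=K(0,g)=\ln\frac{Q-1}{Q-x}.$$
Then $g=\Delta-O(\Delta^2)$ and $\kappa=\Theta(\Delta^2)$. Let $\mathbf d'_2$ be the law on $\{1,Q\}$ with mean $x$, so that $\mathrm{KL}(\mathbf d_2\|\mathbf d'_2)=\kappa$. Pairing it with $\lambda_{0,g}$ shows $T^*\ge1/\kappa$.

For the reverse bound, write $\nu(q)\propto\lambda_{0,g}(q)e^{aq}$, where $a=\Theta(\Delta)$. Put $f_1=1+a(q-x)$ and $f_2=(Q-q)/(Q-x)$. The probability vector $\lambda_{0,g}f_1$ is within $O(\Delta^2)$ of $\nu$, so
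$$\mathrm E_\nu\ln f_1=\kappa-\mathrm{KL}(\nu\|\lambda_{0,g}f_1)\ge\kappa-C\Delta^4.$$
Lemma 1(b) and (c) now give $T^*\le1/\kappa+C$.

We need only consider small $\delta$ with $\mathrm E\tau\le(1/\kappa+1/\Delta)L$. Replacing only the first row by $\lambda_{0,\Delta}$ in (2) gives
$$\mathrm En_1\ge L_\delta/K(0,\Delta)\ge(1/\kappa-C/\Delta)L.$$
Therefore $\mathrm E[\tau-n_1]\le CL/\Delta$.

Take a power of two $k\in[1/(4\Delta),1/(2\Delta)]$, and put $\mathbf d'_1=\lambda_{\epsilon,g}$ with $\epsilon\le\Delta$. The log-likelihood ratio of $\nu_\epsilon$ against its tilt is affine in $S$, and $S$ has the same mean under $\nu$ and $\nu_\epsilon$. So $I$ equals $kK(\epsilon,g)$ plus the divergence in Lemma 4. Inequalities (3) and (5) give

$$
1-o(1)\le\kappa\,\frac{\mathrm E\tau}{L}-c\epsilon+\frac{C\epsilon^2\ln^4k}{\Delta}.
$$

Choose $\epsilon=c'\Delta/\ln^4k$ with $c'$ small. Then $\mathrm E\tau/L\ge1/\kappa+c/(\Delta\ln^4k)-o(1)$, as required. □

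## 4. A Nearly Optimal Count-and-Sum Scheme in Fuzzy Environments

The scheme first forms an estimate $\hat{\mathbf D}$. It then follows a route in the lattice of count vectors that it is unlikely to complete unless the estimated optimal action is correct.

### 4.1. Gates and Plans

A *gate* is a box of count vectors together with a count-and-sum selection rule. Started at the bottom corner, the rule either reaches the top corner (*passes*) or leaves the box at a point incomparable with that corner in the coordinatewise order. A *chain* is a sequence of gates, each starting at the top corner of its predecessor.

Let $\hat{\mathbf D}$ have unique optimal action $m$, and put $T=T^*(\hat{\mathbf D})$. A *plan of cost $\Phi$* provides a tolerance $\zeta>0$ and, for each small $\delta$, a chain that can be started at any state. Its *averages* are the mean levels of the actions over the pulls made in the chain. We require three properties.

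- **(P1)** The chain repeats a round of $O(\sqrt L)$ pulls. The count increments of a round are proportional to a positive probability vector $\mathbf v$ independent of $\delta$, with $\mathbf v=(\frac12,\frac12)$ if $R=2$. The total length is $\Theta(L)$ and at most $(\Phi+o(1))L$.
- **(P2)** Under any alternative to $\hat{\mathbf D}$, the probability that all gates pass and all averages are within $2\zeta$ of the $\hat\mu_r$ is at most $\delta/2$.
- **(P3)** There is $\epsilon>0$, depending only on an upper bound for $T$, such that under any environment within $\epsilon$ of $\hat{\mathbf D}$, all gates pass and all averages are within $\zeta/2$ with probability at least $1-e^{-\epsilon\sqrt L}$.

Put $J=\lceil\sqrt L\rceil$. When action $r$ is being tested, the other actions are its *helpers*. Let $q_0$ be a most likely level of $\hat{\mathbf d}_r$. Call any other level an *event*, and let $p_r$ be the event probability under $\hat{\mathbf d}_r$. The residue
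$$\chi=(s_r-q_0n_r)\bmod(Q+1)$$
changes exactly when an event occurs, and the change identifies its level.

### 4.2. Two-Action Fuzzy Environments

**Lemma 5.** *For $R=2$ there is a plan of cost $CT$.*

*Proof.* Let $\Delta$ be the gap of $\hat{\mathbf D}$, and put $v=\Delta+\max_rp_r$ and $\zeta=\Delta/8$. Two independent rewards of action $r$ differ with probability at least $p_r$, so $\hat\sigma_r^2\ge p_r/2$. Lemma 1(a) gives $v/\Delta^2\le CT$.

The gate for $r$ has side $J$ in direction $r$ and side $\lceil2QvJ\rceil$ in the helper's direction. Let $y$ count the helper pulls in the gate. Until $r$ has been pulled $J$ times, pull $r$ if $y\equiv\chi\pmod{Q+1}$, and pull the helper otherwise. Then move to the top corner. A round consists of the gates for both actions.

The initial alignment takes at most $Q$ helper pulls. Each event among the first $J-1$ rewards takes between $1$ and $Q$ more, and other rewards take none. Hoeffding's inequality gives (P3), since $\Delta\ge Q/T$.

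Use $G$ rounds. Under an alternative, some action $r$ has $|\mu'_r-\hat\mu_r|\ge\Delta/2$. There are two cases.

- Its event probability is at least $6Qv$. Passing then requires at most half the expected number of events, which has probability at most $e^{-cvGJ}$.
- Otherwise its variance is at most $6Q^3v$. By Bernstein's inequality, its average is within $2\zeta$ of $\hat\mu_r$ with probability at most $e^{-cGJ\Delta^2/v}$.

Since $v\ge\Delta$, taking $G=\lceil Cv\ln(2/\delta)/(\Delta^2J)\rceil$ gives (P1) and (P2). □

### 4.3. Multi-Action Fuzzy Environments

Two helpers can store a small histogram. Fix integers $\ell,K,A\ge1$. The *record* of $\ell$ rewards is their histogram if they contain at most $K$ events, and "overflow" otherwise. Put $M=(Q+1)(K+1)^Q+2$ and $u=2M^2$, and number the helpers $1,\dots,R-1$.

**Lemma 6.** *Let $R\ge3$, and let $a_1,\dots,a_{R-1}$ map records to $[0,A]$. There is a count-and-sum rule that repeats the following frame. Action $r$ is pulled a fixed number $\ell+O(MA)$ of times, and helper $j$ is pulled $u(\tilde a_j+1_{j\le2})$ times. Here $\tilde a_j$ is an unbiased random rounding to an adjacent integer of $a_j$, evaluated at the record of the frame's first $\ell$ rewards of $r$.*

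*Proof.* Let $y_j$ be the count of helper $j$ since the rule started, modulo $u$. Every frame begins with all $y_j=0$. The count $n_r$ determines the current *layer* of the frame, and each pull of $r$ begins the next layer.

*Reading.* Use a machine with at most $M$ nodes: a start node $0$, the pairs consisting of an event histogram and a stored residue, and an overflow node. Number them in order of the number of events.

Define $\mathrm{next}(i,\chi)$ as follows. The start node stores $\chi$ with an empty histogram. A pair whose residue differs from $\chi$ adds the event identified by the difference and stores $\chi$, or goes to overflow. All other nodes stay fixed. Then $\mathrm{next}(i,\chi)\ge i$, and $\mathrm{next}(\cdot,\chi)$ is idempotent.

Represent node $i$ by $y_1=y_2=Mi$. For each $\chi$, choose a path $\pi_\chi$ with steps $\pm1$ such that $\pi_\chi(2Mi)=2\,\mathrm{next}(i,\chi)$ for every node $i$. In layers $0,\dots,\ell$, pull $r$ if the counts represent a node fixed by $\mathrm{next}(\cdot,\chi)$. Otherwise pull helper 1 or 2 according as $\pi_\chi$ rises or falls at time $y_1+y_2$.

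Starting from node $i$, at time $y_1+y_2=2Mi'$ we have
$$y_1-y_2=2\big(\mathrm{next}(i',\chi)-\mathrm{next}(i,\chi)\big).$$
So the next pull of $r$ occurs exactly at node $\mathrm{next}(i,\chi)$. There is no wraparound, since $y_1+y_2<u$. After layer $\ell$, the node is nonzero and determines the record.

*Writing.* Say that the helpers are *at home* if $y_1=y_2$ and $y_j=0$ for $j\ge3$. Allot two layers to each triple of a nonzero node $i$, a helper $j$, and an integer $0\le b<A$. In the first layer, if at home at node $i$, pull helper $j$ with probability $\min\{1,(a_j(i)-b)_+\}$. In all other cases pull $r$. In the second layer, pull helper $j$ until at home, and then pull $r$. These layers preserve the node and add $u\tilde a_j$ pulls of helper $j$.

*Resetting.* In a final layer, pull helper 1 until $y_1=0$, then helper 2 until $y_2=0$, and then pull $r$. □

The next construction uses affine likelihood ratios, which are familiar from the duality of Honda and Takemura [13]. When these ratios are close to one, the sums carry their linear part, and the helpers need only record a small correction.

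**Lemma 7.** *For $R\ge3$ there is a plan of cost $T+C\sqrt T\ln^{2Q+2}(2T)$.*

*Proof.* Put $\gamma=\gamma_0/\sqrt T$ and $K=\lceil10\ln(1/\gamma)\rceil$. The constant $\gamma_0\le1/100$ is fixed at the end, and until then no constant depends on it. Let $N_r\ge1$ be integers feasible in (1) for $\hat{\mathbf D}$, with $\sum_rN_r\le T+R$. Write $\hat{\mathrm E}$ for expectation under $\hat{\mathbf D}$.

*1) Bets.* For each $j\ne m$, minimize $\sum_{r\in\{m,j\}}N_r\mathrm{KL}(\hat{\mathbf d}_r\|\mathbf d'_r)$ subject to $\mu'_j\ge\mu'_m$. The Karush–Kuhn–Tucker conditions give a common mean $x\in[0,Q]$ and a multiplier $z>0$. The *bets*
$$U_m(q)=z(q-x)/N_m,\qquad U_j(q)=-z(q-x)/N_j$$
then satisfy $1+U_r\ge0$ on all levels, and $1+U_r=\hat{\mathbf d}_r/\mathbf d'_r$ on the support of $\hat{\mathbf d}_r$. In particular $zQ\le N_m+N_j$, and $\sum_rN_r\hat{\mathrm E}\ln(1+U_r)\ge1$.

Decrease $z$ to the least value at which

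$$
\sum_{r\in\{m,j\}}N_r\hat{\mathrm E}\ln(1+U_r)=1-\gamma.\tag{6}
$$

By concavity, $z$ is multiplied by at most $1-\gamma$, so $\gamma\le1+U_r\le CT$. The derivative of the left side in $z$ is nonnegative at this value. Since $\ln(1+U)-U/(1+U)\ge c\min(U^2,1)$, it follows that

$$
N_r\hat{\mathrm E}\min(U_r^2,1)\le C.\tag{7}
$$

Now fix an action and drop its subscript. It has at most $R-1$ bets. Assign one to each helper, using them all and repeating if necessary. Let $\bar U$ be their largest absolute value. For a bet attaining $\bar U$, at most one level has $|U|<\bar U/(2Q)$. So (7) gives $Np\min(\bar U^2,1)\le C$.

Set
$$n=N\min(1,\bar U^2/\gamma),\qquad B=\max(1,\lceil np\rceil),\qquad \ell=\lceil n/B\rceil.$$
Then $B\le C/\gamma$ and $\ell p\le2$. A *unit* consists of $\bar N=N+W$ pulls of the action, of which $B\ell$ are read in $B$ frames. Here $W=\lceil C_WK^{2Q+2}/\gamma\rceil$, with $C_W$ chosen in step 3.

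*2) Splitting a bet.* For each bet $U$ we construct an affine function $V$, applied to all pulls, and a function $G$, applied to the pulls that are read. They satisfy $|V|\le1/10$ and $|G|\le CK/B$, and for every law of the action,

$$
(\bar N-B\ell)\ln\mathrm Ee^V+B\ell\ln\mathrm Ee^{V-G}\le N\,\mathrm EU,\tag{8}
$$
$$
\bar N\hat{\mathrm E}V-B\ell\,\hat{\mathrm E}G\ge N\hat{\mathrm E}\ln(1+U)-C\gamma.\tag{9}
$$

If $\bar U>1/10$, then $n=N$ and $B\le C$. Take $V=0$ and $G=-\ln(1+NU/(B\ell))$. Both inequalities follow from concavity.

If $\bar U\le1/10$, put $t=N/\bar N$ and $\rho=B\ell/\bar N$, and take
$$V=tU,\qquad h=1-(1+V)e^{-V},\qquad G=-\ln(1-h/\rho).$$
Here $0\le h\le V^2$ and $V^2/\rho\le N\bar U^2/n\le1/100$. So $0\le G\le2N\bar U^2/n\le C/B$. The identity $(1-\rho)e^V+\rho e^{V-G}=1+V$ gives (8).

The power series of the logarithm gives
$$V-\rho G\ge\ln(1+V)-2(1-\rho)V^4/\rho,$$
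and strong concavity gives
$$\bar N\ln(1+V)\ge N\ln(1+U)+\tfrac13N(1-t)U^2.$$
If $n=N$, then $\rho\ge t$, and the last term exceeds $2\bar N(1-\rho)V^4/\rho$. If $n<N$, then $V^2/\rho\le\gamma$, so that loss is at most $2\gamma NU^2$, and (7) applies. This proves (9). None of these constants depends on $C_W$.

*3) Gates.* Choose $\Gamma=CK/B$ with $\Gamma\ge\gamma$ and $|G(q)-G(q_0)|\le\Gamma$ for all $q$. For each bet, the *penalty* of a frame is

$$
P=\begin{cases}\sum_{i\le\ell}\big(G(X_i)-G(q_0)\big)&\text{without overflow},\\ 100K\Gamma&\text{on overflow}.\end{cases}
$$

Apply Lemma 6 with $a=(P+K\Gamma)/\gamma$ and $A=\lceil101K\Gamma/\gamma\rceil$. Let $\tilde P=\gamma\tilde a-K\Gamma$ be the rounded penalty.

The gate runs $JB$ frames and then moves to its top corner. Choose its helper sides so that it passes exactly when, for every bet, the average of $\tilde P$ is at most $\hat{\mathrm E}P+\gamma/B$. A failing path leaves through a helper face before the last pull of the tested action, so its exit point is incomparable with the corner.

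A round consists of one gate per action, followed by a gate that always passes and pads each count increment to $J\bar N_r$. This is possible for large $C_W$, because $B\ell\le N+B$ and $BAM^2\le CK^{2Q+2}/\gamma$. Run $L'/J$ rounds, that is, $L'$ units, and put $\zeta=\gamma/(T+R)$. All frame parameters are bounded in terms of $T$, so Hoeffding's inequality gives (P3).

*4) Error probability.* Sample each action's rewards and rounding coins in advance. While all gates pass, the positions at which rewards are read are deterministic. Thus acceptance in (P2) implies an intersection of independent events $F_r$, one per action. We claim that, in any environment and for each bet $U$ of action $r$,

$$
\Pr(F_r)\le\exp\big(-L'[\min(1,e_r)-C\gamma]\big),\qquad e_r=N\hat{\mathrm E}\ln(1+U)-N\mathrm EU.\tag{10}
$$

Let $p'$ be the true event probability. Under $\hat{\mathbf D}$, the number $\xi$ of events read in a frame satisfies $\hat{\mathrm E}[\xi1_{\xi>K}]\le\sum_{i>K}i2^i/i!\le e^{-K}$. Hence $\hat{\mathrm E}P\le2K\Gamma$, and

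$$
\hat{\mathrm E}P\le\ell\,\hat{\mathrm E}[G-G(q_0)]+C\gamma/B.\tag{11}
$$

Suppose first that $\ell p'>10K$. Passing requires the average of $\gamma\tilde a\ge0$ to be at most $4K\Gamma$, while an overflow contributes at least $100K\Gamma$. So at least half the frames avoid overflow. Each does so with probability at most $e^{-K}$, which gives $\Pr(F_r)\le(2e^{-K/2})^{BL'}\le e^{-L'}$.

Suppose now that $\ell p'\le10K$. Even after tilting the rewards by $e^V$, the event $\{\xi>100K\}$ has probability at most $e^{-K}$. On this event $P$ is maximal. Off it, $P\ge\sum_i(G(X_i)-G(q_0))$. Applying Hoeffding's lemma to the rounding, one frame satisfies

$$
\mathrm E\exp\Big(\sum_{i\le\ell}V(X_i)-\ell G(q_0)-\tilde P\Big)\le\frac{e^{\gamma^2/8}}{1-e^{-K}}\big(\mathrm Ee^{V-G}\big)^\ell.
$$

Let $\Sigma$ be the sum of $V$ over all pulls of $r$ in the chain, minus the sum of $\ell G(q_0)+\tilde P$ over its frames. By (8) and $B\le C/\gamma$,
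$$\ln\mathrm Ee^\Sigma\le L'(N\mathrm EU+C\gamma).$$
On $F_r$, inequalities (9) and (11) and the choice of $\zeta$ give $\Sigma\ge L'(N\hat{\mathrm E}\ln(1+U)-C\gamma)$. Markov's inequality proves (10).

Finally, take an alternative with $\mu'_j\ge\mu'_m$ and use the bets of the pair $(m,j)$. By (6),
$$e_m+e_j=1-\gamma+z(\mu'_j-\mu'_m)\ge1-\gamma.$$
If either term is at least $1$, use (10) for that action alone. Otherwise multiply the two bounds. In both cases acceptance has probability at most $e^{-L'(1-C_1\gamma)}$.

Fix $\gamma_0\le1/(2C_1)$, and let $L'$ be the least multiple of $J$ with $(1-C_1\gamma)L'\ge\ln(2/\delta)$. This gives (P2). Property (P1) holds with cost $\sum_r\bar N_r/(1-C_1\gamma)$, which has the stated size. □

### 4.4. The Complete Scheme

It remains to select a plan without additional memory. Fix a pilot size $n_0$. We describe a procedure and check that its reachable states determine its moves.

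**1) Initialization**

To read one reward of action $r$, choose a helper $h$ with $1\in\{r,h\}$. Let $x$ and $y$ count the pulls of $r$ and $h$ since the reading began, and put $s=s_r\bmod(Q+1)$.

- If $x=0$, pull $h$ until $y=(Q+1)s$, and then pull $r$.
- If $x=1$, pull $h$ until $y\equiv s-\lfloor y/(Q+1)\rfloor\pmod{Q+1}$, and then pull $r$.
- If $x\ge2$, pull $r$ until $x+y=(Q+1)^2+1$.

At the end, $y\bmod(Q+1)$ is the first reward received from $r$. Different values of $y$ give different values of $n_1$.

After each reading, number the possible count vectors $i=1,2,\dots$ by increasing $n_1$, and *spread* them. Candidate $i$ pulls action 1 exactly $i\Lambda$ times, then action 2 exactly $ib\Lambda$ times, and then action $R$ until a common finishing time. At equal times the values of $n_1$ remain strictly ordered, so the counts identify $i$. With $b=0$ and $\Lambda=(Q+1)^2+2$, they continue to identify $i$ throughout the next reading.

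After $n_0$ readings of each action, candidate $i$ determines an empirical environment $\hat{\mathbf D}_i$. Give it a plan from Lemma 5 or 7 if it has a unique optimal action and $T^*(\hat{\mathbf D}_i)\le n_0$.

Spread once more with $\Lambda=\lceil L^{3/4}\rceil$, ending at time $t_1$, and start each chain at its candidate's count vector. If $R=2$, take $b=0$. If $R\ge3$, choose the integer $b\ge0$ so that $\mathbf u=\mathbf e_1+b\mathbf e_2-(1+b)\mathbf e_R$ is parallel to no nonzero difference $\mathbf v_i-\mathbf v_{i'}$.

By (P1), at time $t$ chain $i$ lies within $O(\sqrt L)$ of $i\Lambda\mathbf u+(t-t_1)\mathbf v_i$, up to a common translation. So for fixed $n_0$ and small $\delta$, different chains are at distance of order at least $L^{3/4}$ at equal times.

**2) Action Selection**

Inside a chain, follow the current gate, using the later gate at a shared corner. Let $t_2\ge t_1$ be a time by which all chains have ended, chosen as small as possible. Outside the chains, until time $t_2$, pull an action that keeps the counts outside them. Afterwards pull a least used action.

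An action that stays outside always exists. Suppose pulling $r$ would enter a box with bottom corner $\mathbf x$. Then $n_r=x_r-1$ and $n_j\ge x_j$ for $j\ne r$. Pulling any other action gives a point incomparable with $\mathbf x$, whereas every point of that chain is comparable with $\mathbf x$. The other chains are far away. For the same reasons, a path that fails a gate is outside all chains. So only paths that pass every gate reach the end of a chain.

**3) Convergence Judgment**

At the end of a chain, name its action $m$ if every $s_r/n_r$ is within $\zeta$ of $\hat\mu_r$. Otherwise pull any action and continue outside the chains.

After time $t_2$, whenever all counts equal some $n$, name an action if its mean level exceeds all others by more than $2Q\sqrt{\ln(8Rn^2/\delta)/(2n)}$. We call this the fallback test.

### 4.5. Theoretical Analyses

**Theorem 3.** *For every $R\ge2$ and $Q\ge1$ there is a count-and-sum scheme such that, in every environment with a unique optimal action,*

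$$
\overline{\mathcal C}\le\Phi(T^*):=\begin{cases}CT^*,&R=2,\\ T^*+C\sqrt{T^*}\,\ln^{2Q+2}(2T^*),&R\ge3.\end{cases}
$$

*Proof.* For fixed $n_0$ there are finitely many plans. So for all small enough $\delta$, the construction is well defined and the following hold:

- $t_1\le L^{0.8}$ and $t_2\le Cn_0L$;
- each chain satisfies (P2) and (P3) and has length at most $(\Phi(T)+1/n_0)L$;
- the first $t_1$ pulls change each final mean level by at most $\zeta/2$.

Let $n_0=n_0(\delta)\le L$ tend to infinity slowly enough that these conditions hold. For the remaining large values of $\delta$, use only balanced sampling and the fallback test.

By (P2), the probability of an error at the end of a chain is at most $\delta/2$. By Hoeffding's inequality, the fallback test errs with probability at most $\sum_n\delta/(4n^2)<\delta/2$. It also ensures almost sure stopping. So the automata form a scheme.

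Fix $\mathbf D$. The pilot's entries are within $n_0^{-1/3}$ of those of $\mathbf D$, except with probability $Ce^{-2n_0^{1/3}}$. In that case Lemma 1(d) gives $T^*(\hat{\mathbf D})\le T^*(\mathbf D)+o(1)$, and (P3) applies with a fixed $\epsilon$. Hence $\tau\le(\Phi(T^*)+o(1))L$ outside an event $F$ of probability $o(1/n_0)$.

Sample all rewards in advance, and let $n^\dagger$ be the least $n$ from which the fallback test always succeeds. Hoeffding's inequality gives $\mathrm E(n^\dagger-C_{\mathbf D}L)_+=O(1)$ for a constant $C_{\mathbf D}$. Since $\tau\le R\max(t_2+1,n^\dagger)$,

$$
\mathrm E[\tau1_F]\le R(t_2+1+C_{\mathbf D}L)\Pr(F)+O(1)=o(L).\qquad\square
$$

**Corollary 1.** *Let $Q\ge3$ and let $p$ be sufficiently small. Add to $\mathbf D_p$ a third action that always returns $0$. The scheme of Theorem 3 costs strictly less in the enlarged environment than any two-action scheme costs in $\mathbf D_p$.*

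*Proof.* Put $T=T^*(\mathbf D_p)$. By Lemma 1(c) and Theorem 3, the first cost is at most $T+C\sqrt T\ln^{2Q+2}(2T)$. By Theorem 1, the second is at least $T+cT/\ln T$. □

## 5. Conclusion

For $Q\ge2$, the transformation used by BIFLA preserves the optimal action but cannot preserve the optimal convergence rate in all environments. Up to logarithmic factors, its worst-case price is $T^*$ for two actions with $Q\ge3$, and $\sqrt{T^*}$ for three or more actions. For $Q\ge3$, count-driven selection can cost order $(T^*)^2$, so most of that loss is avoidable without enlarging the state.

The logarithmic gaps remain open. In particular, we do not know whether two actions must lose a constant factor as $T^*\to\infty$. For $R=Q=2$ we have only placed the exponent between $1/2$ and $1$. Our scheme is asymptotic and has large constants, and a practical scheme with similar guarantees remains to be found.
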